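# Memoryless Facility Location with Departures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study metric Facility Location when demands arrive and depart, and the only points an algorithm may store are its open facilities. The sequence is fixed in advance and contains at most $n$ demands, where $n$ is known. A departing demand presents its identifier and location. We prove that the optimal randomized competitive ratio against the current optimum is $\Theta(\log n/\log\log n)$. The algorithm works in every metric space, allows non-uniform facility costs, uses $O(1)$ words per facility, and opens or closes at most one facility per update. The lower bound applies to all algorithms that access the metric only through distances among stored and presented points. It holds even with unlimited additional memory and last-in-first-out departures. For first-in-first-out departures, we obtain a constant ratio. If stored points need not be open facilities, then for uniform facility cost $f$, an expected $O(\log n\cdot \mathrm{OPT}/f)$ stored points suffice for an expected constant-factor approximation under arbitrary departures.

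**Keywords:** Facility Location, Dynamic Streams, Online Algorithms, Lower Bounds.

## 1 Introduction

A large collection of objects is often summarized by a few representatives, chosen so that most objects are close to one of them. Such collections lose members as well as gain them: records are withdrawn and clients disconnect. Frequently, all we know about the objects is how to measure the distance between two that we hold. We would like to keep the representatives up to date without keeping the collection.

Facility Location expresses this task by charging an opening cost for each representative (facility), and charging each object (demand) its distance to the nearest facility. Fotakis [13] called an algorithm *memoryless* if it stores no points other than its open facilities. He showed that if demands only arrive, a memoryless algorithm can be constant-competitive. His algorithm repeatedly replaces facilities by nearby ones that are better placed. The replacement distances decrease geometrically, so a forgotten demand is never left far from a facility.

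Departures break this argument. The demands that attracted a facility may leave, and others may then pull it further away from demands that are still present but forgotten. Refusing to replace facilities avoids this drift, but then obsolete facilities accumulate. In this work, we determine the price of this conflict up to a constant factor.

### 1.1 Related Work and Motivation

Meyerson [21] introduced Online Facility Location, where facilities are never closed. Its competitive ratio is $\Theta(\log n/\log\log n)$ [12]. That lower bound does not apply when facilities can be closed, as the constant ratio of [13] shows.

Cygan, Czumaj, Mucha and Sankowski [10] considered departures in a model where a facility must close when the demand at its location leaves. They obtained the ratio $O(\log n'/\log\log n')$, where $n'$ is the number of active demands. Fully dynamic algorithms maintain constant-factor approximations in general metrics with few changes to the solution [9, 3]. All these algorithms store the active demands and consult them to repair the solution.

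Small-space algorithms for insertions and deletions go back to Indyk [16] and to Frahling and Sohler [14]. See [5, 15] for high-dimensional $k$-Median, and [11] for estimating the cost of Facility Location. These algorithms work in geometric spaces. They decompose the ambient space before seeing the input, so that a deletion can undo exactly what the corresponding insertion did. No such decomposition is available when the metric is a black box. Braverman *et al.* [6] noted the lack of insertion-deletion results for $k$-Median in arbitrary metrics. We know of no earlier small-space algorithm for Facility Location in that setting.

In the expiration model of Blank *et al.* [4], each point announces its departure time on arrival. They give algorithms for diameter and $k$-Center in general metrics. They distinguish general expirations from first-in-first-out ones, which include sliding windows. Our algorithms need no announcements, and our lower bound holds in spite of them.

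### 1.2 Contribution

All results are for the model of Section 1.3. In particular, the adversary is oblivious and $n$ bounds the total number of demands. We write $\mathrm{OPT}$ for the optimal cost of the demands currently active.

Our main result is that the competitive ratio of memoryless Facility Location with departures is $\Theta(\log n/\log\log n)$. It follows from two sides of a tradeoff.

- For every $\alpha\in[4,n]$, a memoryless algorithm has expected assignment cost $O(\alpha)\,\mathrm{OPT}$ and expected facility cost $O(\log n/\log\alpha)\,\mathrm{OPT}$ (Theorem 1). Facility costs may be non-uniform.
- Every memoryless algorithm with expected assignment cost at most $\alpha\,\mathrm{OPT}$ can be forced to have expected facility cost $\Omega(\log n/\log(\alpha\log n))\,\mathrm{OPT}$ (Theorem 2). This holds for uniform costs and last-in-first-out departures.

The two sides match whenever $\alpha\ge(\log n)^{\Omega(1)}$. The order of departures is essential: if it is first-in-first-out, a constant ratio is possible, also for non-uniform costs (Theorem 3).

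The logarithmic loss can be confined to the memory. For $\alpha=4$, a greedily chosen subset of the stored facilities has expected cost $O(\mathrm{OPT})$. For uniform cost $f$, this gives a constant-factor approximation in dynamic streams over any metric, in $O(\log n\cdot\mathrm{OPT}/f)$ expected space. By Theorem 2, the number of stored points is optimal up to a factor of $O(\log\log n)$.

For uniform costs, $O(\varepsilon^{-3}\log^3 n\cdot\mathrm{OPT}/f)$ expected points give the factor $2+\varepsilon$, if we allow a fully random hash function and exhaustive search at query time. The same summary solves $k$-Median within $2+\varepsilon$, up to an additive error $\varepsilon fk$ (Theorem 4).

The algorithms for arbitrary departures keep lists of balls with exponentially distributed radii, and discard a ball when its last demand leaves. Such radii are a standard tool for metric decomposition [19, 2], also in the online setting [17]. Bounds on the number of clusters that meet a small set are known for static decompositions [22]. The new difficulty is that a ball's lifetime depends on its radius, so the surviving radii are biased. Lemma 1 shows that this bias does no harm. The lower bound uses a different idea: an algorithm that has forgotten a point cannot tell whether new demands are returning to it or moving away from it.

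### 1.3 Problem Definition and Notation

Let $(M,d)$ be a finite metric space with an opening cost $f_w>0$ for each $w\in M$. Costs are *uniform* if all are equal to $f$. We write $d(F,u)=\min_{w\in F}d(w,u)$, with $d(\emptyset,u)=\infty$. We use the same symbol for a demand and its location.

The input is a sequence of *events*, fixed independently of the algorithm's random choices. Each demand arrives once and departs at most once, and it is *active* in between. Both events present its location and its identifier, a distinct string of $O(\log n)$ bits. Several demands may share a location. The algorithm knows a bound $n\ge4$ on the total number of demands.

Let $D_t$ be the set of demands active after event $t$. The cost of a configuration $F$ at time $t$ is its *facility cost* $\sum_{w\in F}f_w$ plus its *assignment cost* $\sum_{u\in D_t}d(F,u)$. The minimum over $F\subseteq M$ is $\mathrm{OPT}_t$. An algorithm is $\alpha$-competitive if its expected cost at time $t$ is at most $\alpha\,\mathrm{OPT}_t$, for every sequence and every $t$. Since the optimum can decrease, we charge for the facilities currently open, whereas [13] charges for the peak.

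During an event, a *memoryless* algorithm may measure distances among its open facilities and the presented point $u$. It may open a facility at $u$ and close any facilities. A facility may outlive the demand that opened it. For non-uniform costs, the algorithm may also choose $\lambda>0$ and obtain a site $w$ minimizing $d(u,w)+\lambda f_w$, with ties broken consistently. It may then treat $w$ as a presented point. For uniform costs, this site is $u$ itself.

There is no other access to the metric. In particular, points are opaque and cannot be encoded in numbers. Our lower bound permits unlimited numerical memory and computation. Our algorithms use $O(1)$ words per facility and a hash function, where a word holds a point, a real number or an identifier. They may keep several facilities at one point, and we charge for each copy.

### 1.4 Roadmap

Section 2 presents and analyzes the algorithm for arbitrary departures. Section 3 proves the lower bound. Section 4 treats first-in-first-out departures, and Section 5 gives the $(2+\varepsilon)$-approximation. Section 6 lists open questions.

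## 2 The Algorithm for Arbitrary Departures

The algorithm DFL (Fig. 1) has a parameter $\gamma$, a power of two with $2\le\gamma\le n$. Let $J=\lceil\log_\gamma n\rceil$ and $H=3\ln n$. Let $\theta_j=\gamma^{-j}$ for $0\le j\le J$, and let $\theta_{J+1}=0$.

A 4-wise independent hash function maps the identifier of each demand $u$ to a *level* $\theta_u\in\{\theta_0,\dots,\theta_J\}$, with $\Pr[\theta_u\le\theta_j]=\theta_j$. A random polynomial of degree at most three over a field of characteristic two implements this in $O(1)$ words. For a point $p$, define

$$\rho_p(\theta)=\min_{w\in M}\{d(p,w)+\gamma\theta f_w\}.$$

The *reach* of $u$ is $\rho_u=\rho_u(\theta_u)$, and its *site* $w_u$ is the corresponding minimizer. Let $r_u$ and $\varphi_u$ be $\rho_u$ and $f_{w_u}$, respectively, rounded up to integer powers of two. All these quantities can be recomputed when $u$ departs.

Demands with the same pair $(r_u,\varphi_u)$ share a *ball list* with base radius $r=r_u$. Each facility $z$ in the list has a radius $R(z)$ and a counter. It *covers* $u$ if $d(z,u)\le R(z)$. Only non-empty lists are stored.

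```
on an event for demand u:
    compute w_u, r_u, φ_u
    z ← the oldest facility of list (r_u, φ_u) that covers u, if any
    if u arrives:
        draw X_u from the exponential distribution with mean 1
        if z does not exist:
            open a new facility z at w_u in this list
            R(z) ← r_u (1 + X_u / H);   count(z) ← 0
        count(z) ← count(z) + 1             (u is "attached" to z)
    if u departs:
        count(z) ← count(z) − 1
        if count(z) = 0, close z
```

**Fig. 1.** The algorithm *Dynamic Facility Location* (DFL).

An event takes one site query and a scan of the open facilities. It opens or closes at most one facility. Attachments only determine when facilities close; for the assignment cost, each demand uses its nearest facility in any list.

**Theorem 1.** *Let $\alpha\in[4,n]$, and let $\gamma$ be the largest power of two with $\gamma^2\le\alpha$. At every time $t$, the expected facility cost of DFL is $O(\log n/\log\alpha)\,\mathrm{OPT}_t$ and its expected assignment cost is $O(\alpha)\,\mathrm{OPT}_t$. Moreover:*

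*(a) For $\alpha=\max\{4,\sqrt{\log n}\}$, DFL is $O(\log n/\log\log n)$-competitive.*

*(b) For $\alpha=4$, a subset of the open facilities with expected total cost $O(\mathrm{OPT}_t)$ can be computed in time quadratic in their number.*

### 2.1 Preliminaries

Fix a time $t$ and an optimal configuration $F^*$ for $D_t$. We call its members *centers*. For $u\in D_t$, let $c_u$ be the nearest center and let $d_u^*=d(u,c_u)$. Let $\mathrm{Fac}^*$ and $\mathrm{Asg}^*$ be the optimal facility and assignment costs.

A demand $u\in D_t$ is *close* if $d_u^*\le\rho_u/3$. It is *inner* if $d_u^*\le\rho_u/H$, and *outer* otherwise. Since $H\ge3$, inner demands are close.

We regard the variables $X_u$ as drawn in advance, and put $Y=1+\max_uX_u/H$. Every facility in a list with base radius $r$ has $r\le R(z)\le rY$. The variable $Y$ is independent of the levels. Since $\mathbb E[\max_u X_u]\le1+\ln n$ and $\Pr[X_u>H]=n^{-3}$,

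$$\mathbb E[Y]\le2\qquad\text{and}\qquad\Pr[Y>2]\le n^{-2}.\tag{1}$$

### 2.2 A Sketch of the Analysis

**Assignment Cost.** Every active demand keeps a facility open within a distance proportional to its reach. Among $m$ demands near a center $c$, the smallest level is $O(\gamma/m)$ in expectation. This provides a facility that serves all $m$ of them at an extra cost of $O(\gamma^2f_c)$. The reach is a form of Meyerson's randomized opening rule [21], and this argument is related to the radii of Mettu and Plaxton [20] as used in [1].

**Facility Cost.** Every open facility has an active demand attached to it. An outer demand pays for its facility out of its optimal assignment cost. The inner demands of one center in one list form a set of very small diameter. We show that such a set keeps only $O(1)$ facilities open in expectation, whatever demands came and went before.

### 2.3 Ball Lists

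In this section, we consider a single list with base radius $r$ and a fixed sequence of events. We use only that each demand $u$ has a fixed site with $d(u,w_u)\le r$.

**Proposition 1.** *A departing demand decrements the counter of the facility to which it is attached. Hence a facility is open exactly as long as some demand attached to it is active.*

*Proof.* We use induction on the events. Let $u$ depart, and let $z$ be its facility. Then $z$ is still open and covers $u$. Any open facility older than $z$ was also open when $u$ arrived, so it does not cover $u$. □

**Lemma 1.** *Let $S$ be a fixed set of demands of the list that are active at time $t$, and let $S$ have diameter at most $\delta$. The expected number of facilities to which demands of $S$ are attached is at most $e^{H\delta/r}$.*

*Proof.* Let $v_1,v_2,\dots$ be all demands of the list in order of arrival. Let $w_i$ be the site of $v_i$, and let $R_i=r(1+X_{v_i}/H)$. *Facility $i$* is the one opened by $v_i$, if there is one. Let $U_i$ be the set of demands, over the entire sequence, that are attached to none of the facilities $1,\dots,i-1$. Note that $U_i\subseteq\{v_i,v_{i+1},\dots\}$.

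Facility $i$ exists if and only if $v_i\in U_i$. In that case $v_i$ is attached to it. By Proposition 1, a later demand $v_j$ is attached to it if and only if

1. $v_j\in U_i$,
2. $d(v_j,w_i)\le R_i$, and
3. some earlier demand attached to facility $i$ is active when $v_j$ arrives.

By induction on $j$, the set of demands attached to facility $i$ is a function of $U_i$ and $R_i$. For fixed $U_i$, this set can only grow when $R_i$ grows. By induction on $i$, the set $U_i$ is determined by $R_1,\dots,R_{i-1}$.

Let $A_i$ be the event that facility $i$ exists and a demand of $S$ is attached to it. Let $A_i'$ be the event that $A_i$ holds and facility $i$ covers all of $S$.

Condition on $R_1,\dots,R_{i-1}$, and suppose that $A_i$ is possible. By monotonicity, and since condition 2 is a closed condition, $A_i$ is the event $\{R_i\ge s\}$ for some $s\ge r$. When $R_i=s$, some demand of $S$ is covered. So all of $S$ lies within distance $s+\delta$ of $w_i$. The conditional probability of $A_i'$ is therefore at least

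$$\Pr[R_i\ge s+\delta]=e^{-H\delta/r}\,\Pr[R_i\ge s].$$

Removing the conditioning gives $\Pr[A_i]\le e^{H\delta/r}\Pr[A_i']$.

Finally, $A_i'$ excludes $A_j$ for every $j>i$. Under $A_i'$, facility $i$ stays open until time $t$, because a demand of $S$ is attached to it. A demand of $S$ attached to facility $j$ would arrive while the older facility $i$ is open and covers it, which is impossible. Thus the events $A_i'$ are disjoint, and $\sum_i\Pr[A_i]\le e^{H\delta/r}$. □

### 2.4 Facility Cost

**Proposition 2.** *For every demand $u$ and every $x\ge0$, $\ \mathbb E\big[f_{w_u}\cdot\mathbf 1[\rho_u\le x]\big]\le x/\gamma$.*

*Proof.* Let $w^j$ be the site of $u$ at level $\theta_j$. Using $w^j$ in the definition of $\rho_u(\theta_{j+1})$ gives

$$\gamma(\theta_j-\theta_{j+1})f_{w^j}\le\rho_u(\theta_j)-\rho_u(\theta_{j+1}).$$

Here $\theta_j-\theta_{j+1}=\Pr[\theta_u=\theta_j]$. The indices with $\rho_u(\theta_j)\le x$ form a suffix of $0,\dots,J$. Summed over them, the right-hand sides telescope to at most $x$. □

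**Proposition 3.** *Let $u$ be a close demand and let $c=c_u$. Then $\frac34\rho_c(\theta_u)\le\rho_u\le\frac32\rho_c(\theta_u)$ and $f_{w_u}\le\frac32f_c$.*

*Proof.* By the triangle inequality, $|\rho_u-\rho_c(\theta_u)|\le d_u^*\le\rho_u/3$, which gives the first claim. For the second, $\gamma\theta_uf_{w_u}\le\rho_u\le\frac32\rho_c(\theta_u)\le\frac32\gamma\theta_uf_c$. □

**Lemma 2.** *The expected facility cost of DFL is at most $12e^2(J+1)\,\mathrm{Fac}^*+\frac{2H}{\gamma}\,\mathrm{Asg}^*$.*

*Proof.* By Proposition 1, it suffices to pay for the facilities to which active demands are attached. The facility of $u$ costs at most $\varphi_u<2f_{w_u}$. An outer demand has $\rho_u<Hd_u^*$. By Proposition 2, the facilities of outer demands cost at most $\frac{2H}{\gamma}\mathrm{Asg}^*$ in expectation.

For the inner demands, condition on the levels. This fixes the events of every list and determines which demands are inner. Consider the inner demands of a center $c$. By Proposition 3, $r_u$ takes at most two values per level, hence at most $2(J+1)$ values in all. Also $\varphi_u$ is a power of two below $3f_c$, so its possible values sum to less than $6f_c$.

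The inner demands of $c$ in list $(r,\varphi)$ have diameter at most $2r/H$. By Lemma 1, they are attached to at most $e^2$ facilities in expectation, each of cost at most $\varphi$. The sum over all lists is at most $12e^2(J+1)f_c$. □

### 2.5 Assignment Cost

Define

$$\Phi=\sum_{u\in D_t}\min_{v\in D_t}\{d(u,v)+\rho_v\}.$$

If a configuration has a facility within distance $b\rho_v$ of every $v\in D_t$, where $b\ge1$, then its assignment cost is at most $b\,\Phi$.

**Lemma 3.** $\mathbb E[\Phi]\le5\,\mathrm{Asg}^*+18\gamma^2\,\mathrm{Fac}^*$.

*Proof.* Consider a center $c$ that serves $m$ demands at average distance $a$. Let $C$ consist of those at distance at most $2a$ from $c$, so that $|C|\ge m/2$. Let $v\in C$ have the smallest level in $C$, and call this level $\theta$. Then $\rho_v\le2a+\gamma\theta f_c$. Hence every demand $u$ of $c$ satisfies

$$d(u,v)+\rho_v\le d_u^*+4a+\gamma\theta f_c.$$

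Summing over these demands, we see that it suffices to prove $\mathbb E[\theta]\le18\gamma/m$.

Let $Z_j$ count the demands of $C$ with level at most $\theta_j$, and let $\mu_j=|C|\theta_j$ be its mean. By 4-wise independence, $\mathbb E[(Z_j-\mu_j)^4]\le\mu_j+3\mu_j^2$. Therefore $\Pr[Z_j=0]\le4/\mu_j^2$ whenever $\mu_j\ge1$.

Let $i\le J$ be the largest index with $\mu_i\ge1$. Then $\theta_i\le\gamma/|C|$, by maximality if $i<J$ and by $\theta_J\le1/n$ otherwise. If $\theta>\theta_i$, then $\theta=\theta_{j-1}$ and $Z_j=0$ for some $1\le j\le i$. Thus

$$\mathbb E[\theta]\le\theta_i+\sum_{j=1}^{i}\gamma\theta_j\frac4{\mu_j^2}\le\frac{\gamma}{|C|}\Big(1+4\sum_{j=1}^i\frac1{\mu_j}\Big)\le\frac{9\gamma}{|C|}\le\frac{18\gamma}m.\qquad\square$$

### 2.6 Concluding the Proof of Theorem 1

Every active demand $v$ is within distance $r_vY\le2Y\rho_v$ of its facility. As $Y$ and $\Phi$ are independent, (1) and Lemma 3 bound the expected assignment cost by $4\,\mathbb E[\Phi]=O(\alpha)\,\mathrm{OPT}_t$. Since $\gamma=\Theta(\sqrt\alpha)$, Lemma 2 bounds the expected facility cost by $O(\log n/\log\alpha)\,\mathrm{OPT}_t$. Part (a) follows.

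For (b), scan the open facilities by non-decreasing radius. Select $z$ unless a facility already selected lies within distance $4R(z)$ of it. Every active demand $v$ then has a selected facility within distance $5r_vY\le10Y\rho_v$. So the expected assignment cost is $O(\mathrm{OPT}_t)$.

For each selected facility $z$, choose an active demand $u$ attached to it. Suppose first that $u$ is close. Then $d(z,c_u)\le2R(z)$, and $z$ costs at most $3f_{c_u}$ by Proposition 3. Two selected facilities $z,z'$ cannot be charged to the same center in this way, since this would give $d(z,z')\le4\max\{R(z),R(z')\}$. If $u$ is not close, then $\rho_u<3d_u^*$ and $z$ costs at most $2f_{w_u}$. By Proposition 2 with $\gamma=2$, the selected facilities cost at most $3\,\mathrm{Fac}^*+3\,\mathrm{Asg}^*$ in expectation. □

## 3 The Lower Bound

A sequence is *last-in-first-out* (LIFO) if each departure removes the active demand that arrived last.

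**Theorem 2.** *Let the facility cost be uniform, with $f=1$, and let $\alpha\ge1$. Consider a randomized memoryless algorithm with unlimited numerical memory. Suppose that its expected assignment cost is at most $\alpha\,\mathrm{OPT}_t$ at every time of every LIFO sequence with at most $n$ demands, in every finite metric space. Then on some such sequence there is a time $t$ at which $\mathrm{OPT}_t\le2$ and the expected number of open facilities is*

$$\Omega\Big(\frac{\log n}{\log(\alpha\log n)}\Big).$$

*In particular, every memoryless algorithm has competitive ratio $\Omega(\log n/\log\log n)$.*

### 3.1 Preliminaries

**Outline.** We place demands at a *hub* $x$ and let groups of temporary demands come and go around it. Suppose that every stored point is at distance at least $\ell$ from $x$. Our metric makes a new group very near $x$ look exactly like a new group at distance $2\ell$ from $x$.

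If the algorithm keeps an old facility near $x$ while serving the new group, we choose the first alternative, and the old facility is wasted. Otherwise we choose the second, and the distance from $x$ to the facilities doubles. Doubling cannot continue for long, so a facility is eventually wasted with constant probability. Nesting this construction at $L$ scales wastes $\Omega(L)$ facilities simultaneously. Our choices depend only on the distribution of the algorithm's behavior, so the resulting sequence is fixed in advance.

**Notation.** For an integer $L\ge1$, let

$$h=\lceil\log_2(16\alpha L)\rceil,\quad K=2^h,\quad N=8^{h+1},\quad m_i=K^{i-1},\quad\delta_i=\frac1{Lm_i}.$$

A *block of depth $i$*, for $1\le i\le L$, consists of a hub $x$ carrying $m_i$ demands, and sub-blocks $B_1,\dots,B_s$ of depth $i+1$. We require $1\le s\le N$ if $i<L$, and $s=0$ if $i=L$. Each sub-block $B_a$ has a *rank* $q_a\in\{0,\dots,h\}$, and we put $\ell_a=2^{q_a}\delta_i$. Distances inside sub-blocks are defined recursively. For $p\in B_a$ and $p'\in B_b$ with $a<b$, set

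$$d(x,p)=\ell_a,\qquad d(p,p')=\max\{\ell_a,\ \ell_b-\ell_a\}.\tag{2}$$

**Proposition 4.** *A block of depth $i$ is a metric space of diameter at most $K\delta_i$. All distances in (2) are at least $\delta_i$.*

*Proof.* The distances in (2) clearly lie in $[\delta_i,K\delta_i]$. First treat the sub-blocks as single points, and add them in order. The distance of $B_b$ to an earlier point $p$, including $p=x$, is $g(p)=\max\{d(x,p),\ell_b-d(x,p)\}$. For earlier points $p,p'$,

$$|g(p)-g(p')|\le|d(x,p)-d(x,p')|\le d(p,p')\le d(x,p)+d(x,p')\le g(p)+g(p').$$

So the triangle inequality is preserved. By induction on the depth, each sub-block is a metric space of diameter at most $K\delta_{i+1}=\delta_i$. Substituting the sub-blocks for the corresponding points therefore gives a metric. □

A block defines a LIFO sequence. Its hub demands arrive, the sequences of $B_1,\dots,B_s$ follow, and then the hub demands depart in reverse order. Identifiers are consecutive in order of arrival. The *critical time* of a block of depth $L$ is just after its hub demands have arrived. The critical time of any other block is that of its last sub-block.

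A block of depth 1 has at most $\sum_{i=1}^L(NK)^{i-1}\le2^{(4h+3)L}$ demands. We take the largest $L$ for which $2^{(4h+3)L}\le n$. Then $L+1=\Omega(\log n/\log(\alpha\log n))$. If no such $L$ exists, the claimed bound is a constant and a single demand proves it.

A *context of depth $i$* is a prefix of the sequence of a depth-1 block, ending just before a block $B$ of depth $i$ begins, in which $B$ and all blocks containing it, except the outermost, have rank 0. The contents of $B$ are left open. The context of depth 1 is empty. By (2) and Proposition 4:

- **(C1)** Each point of the context has the same distance to all points of $B$. This distance does not depend on the contents of $B$, and it is at least $\delta_{i-1}=K\delta_i$.
- **(C2)** The active demands of the context are those of the hubs of depths $j<i$ whose blocks contain $B$. Serving them from any point of $B$ costs $\sum_{j<i}m_j\delta_j\le1$.

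### 3.2 Forcing Facilities at Every Depth

**Lemma 4.** *For every context of depth $i$, there is a block $B$ of depth $i$ with the following property. When $B$ follows the context, the expected number of facilities in $B$ at its critical time is at least $(L-i)/4$.*

*Proof.* We use downward induction on $i$. The case $i=L$ is trivial, so let $i<L$.

We construct $B$ one sub-block at a time. Let $\sigma_s$ consist of the context, the arrivals at the hub $x$, and the complete sequences of $B_1,\dots,B_s$. We start with $s=0$, and verify at the end that $s<N$ holds throughout.

Give $x$ rank $-1$, and give each point of $B_a$ rank $q_a$. Let $\kappa$ be the smallest rank of a facility in $B$ after $\sigma_s$, with $\kappa=h$ if there is none. Put $p_j=\Pr[\kappa\le j]$ for $-1\le j\le h-1$.

After $\sigma_s$, a single facility at $x$ gives total cost at most 2, by (C2). If $\kappa=h$, then by (2) and (C1) every facility is at distance at least $K\delta_i$ from $x$. The assignment cost is then at least $m_iK\delta_i=K/L\ge16\alpha$. Since its expectation is at most $2\alpha$,

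$$\Pr[\kappa=h]\le1/8.\tag{3}$$

If the next sub-block is given rank 0, then $\sigma_s$ is a context of depth $i+1$. Let $B'$ be the block that the induction hypothesis provides for this context. Consider the *trial run* in which $B'$ follows $\sigma_s$ with rank 0. Let $E$ be the event that, in the trial run, no facility lies in $\{x\}\cup B_1\cup\dots\cup B_s$ at the critical time of $B'$.

*Case 1: $\Pr[E]\le3/4$.* We make $B'$, with rank 0, the last sub-block of $B$. At the critical time, the expected number of facilities in $B$ is at least $\frac14+\frac{L-i-1}4$, as required.

*Case 2: $\Pr[E]>3/4$.* Let $Q=2(h+1)$. By (3), there is a $q\in\{-1,\dots,h-1\}$ with

$$\Pr[E\text{ and }\kappa=q]\ge1/Q.$$

We let $B_{s+1}$ be $B'$ with rank $q+1$, and continue with $\sigma_{s+1}$.

We claim that for all random choices with $\kappa=q$, the algorithm behaves on $B_{s+1}$ exactly as in the trial run. If $q=-1$, the two inputs coincide. If $q\ge0$, then after $\sigma_s$ the hub is not stored, and every stored point of $B$ lies in some $B_a$ with $\ell_a\ge2^q\delta_i$. By (2), the distances from such a point to the new sub-block in the two inputs are

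$$\max\{\ell_a,\delta_i-\ell_a\}=\ell_a\qquad\text{and}\qquad\max\{\ell_a,2^{q+1}\delta_i-\ell_a\}=\ell_a.$$

Distances within $B'$, among earlier points, and from the context to $B'$ do not depend on the rank. Only points of $B'$ are presented during its sequence. Hence all distances available to the algorithm agree, and the claim follows.

Let $\kappa'$ and $p_j'$ be the quantities after $\sigma_{s+1}$. All newly presented points have rank $q+1$, so $\kappa'\ge\min\{\kappa,q+1\}$ always. If $E$ holds and $\kappa=q$, then by the claim all older points of $B$ have been lost, so $\kappa'\ge q+1$. Consequently,

$$p_j'\le p_j\ \text{ for }j<q,\qquad p_q'\le p_q-1/Q.$$

Thus Case 2 strictly decreases the vector $(\lfloor Qp_{-1}\rfloor,\dots,\lfloor Qp_{h-1}\rfloor)$ in lexicographic order. This vector is a non-decreasing sequence of $h+1$ integers in $\{0,\dots,Q\}$. The number of such sequences is

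$$\binom{Q+h+1}{h+1}\le2^{3(h+1)}=N.$$

The vectors of $\sigma_0,\dots,\sigma_s$ are distinct, so $s<N$ holds throughout. Hence Case 1 eventually occurs, and $B$ has at most $N$ sub-blocks. □

### 3.3 Concluding the Proof of Theorem 2

Apply Lemma 4 to the empty context. In the block constructed, the last sub-block has rank 0, and the same holds recursively. At the critical time, a facility at the active hub of depth $L$ therefore gives total cost at most 2, by (C2). The algorithm has at least $(L-1)/4$ facilities in expectation. It also has at least one, since its expected assignment cost is finite. This proves the first statement.

An $\alpha$-competitive algorithm satisfies the hypothesis and has at most $2\alpha$ expected facilities at that time. Hence $\alpha=\Omega(\log n/\log(\alpha\log n))$, which gives $\alpha=\Omega(\log n/\log\log n)$. □

**Remark.** The bound persists if departure times are announced on arrival, as in [4]. Give each block of depth $i$ a time window whose length depends only on $i$. The window has room for the hub arrivals, for $N$ windows of depth $i+1$, and for the hub departures. Every departure time is then determined on arrival and is independent of the ranks, so the same proof applies.

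## 4 The Algorithm for First-In-First-Out Departures

A sequence is *first-in-first-out* (FIFO) if each departure removes the oldest active demand.

**Theorem 3.** *For FIFO sequences and arbitrary positive facility costs, there is an $O(1)$-competitive memoryless algorithm that uses $O(1)$ words per facility.*

We use the levels, reaches and sites of Section 2 with $\gamma=2$. The algorithm combines a variant of the replacement rule of [13] with the histogram technique of [8, 18]. Retaining old solutions alongside a histogram follows [6].

### 4.1 A Routine for Arrivals

A *run* receives consecutive arrivals. It maintains facilities $z$ with labels $r(z)$, which are powers of two. On receiving $u$, it does nothing if some facility has $r(z)\le r_u$ and $d(z,w_u)\le3r_u$. Otherwise, it opens $w_u$ with label $r_u$, and closes every $z$ with $r(z)>r_u$ and $d(z,w_u)\le3r(z)$.

With respect to time $t$, let

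$$\Psi=\tfrac32\,\mathrm{Fac}^*+\sum_{u\in D_t\text{ not close}}f_{w_u}.$$

By Proposition 2, $\mathbb E[\Psi]\le\frac32\mathrm{OPT}_t$.

**Lemma 5.** *A run always has a facility within distance $10r_u$ of each demand $u$ it has received. If all these demands belong to $D_t$, its facility cost has never exceeded $\Psi$.*

*Proof.* Just after receiving $u$, the run has a facility with label at most $r_u$ within distance $4r_u$ of $u$. A facility $z$ is closed only in favor of one within distance $3r(z)$ whose label is at most $r(z)/2$. Later replacements therefore add at most $6r_u$ to the distance.

By construction, any two facilities of a run satisfy $d(z,z')>3\max\{r(z),r(z')\}$. A close demand $u$ has $d(w_u,c_u)\le\frac43r_u$. So at any moment, at most one open facility comes from a close demand of a given center $c$. It costs at most $\frac32f_c$, by Proposition 3. The sum in $\Psi$ pays for all other facilities. □

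### 4.2 Concluding the Proof of Theorem 3

We maintain runs $I_1,\dots,I_s$, started at active demands $a_1,\dots,a_s$ in order of arrival. All runs use the same hash function. Let $P_i$ be the largest facility cost that $I_i$ has had so far. Each run also owns a *frozen* set $G_i$ of open facilities.

- When $u$ arrives, start a new run at $u$ with an empty frozen set, and give $u$ to all runs. Then, as long as $P_i\le2P_{i+2}$ for some $i$, replace $G_{i+2}$ by a copy of the current facilities of $I_i$, discard $I_{i+1}$ and $G_{i+1}$, and renumber.
- When $a_1$ departs, discard $I_1$ and $G_1$, and renumber. Ignore other departures.

The following invariants hold after every event.

1. $P_{i+2}<P_i/2$.
2. The cost of $G_i$ is at most $2P_i$.
3. Every active demand $v$ that arrived strictly between $a_{i-1}$ and $a_i$ (before $a_1$, if $i=1$) is within distance $10r_v$ of $G_i$.

The first is enforced by the algorithm. The second holds when $G_i$ is set, and $P_i$ never decreases. For the third, observe that the latest demand has its own run for as long as it is active. So the condition is vacuous for a new run. When $I_{i+1}$ is discarded, $I_i$ has received all demands between $a_i$ and $a_{i+2}$, and Lemma 5 applies. When $a_1$ departs, no earlier demand is active.

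By Lemma 5 and invariant 3, every active demand $v$ is within distance $20\rho_v$ of a facility of $I_1$ or $G_1$. By Lemma 3, the expected assignment cost is $O(\mathrm{OPT}_t)$.

Since the sequence is FIFO, every surviving run has received only active demands. Thus $P_i\le\Psi$ for all $i$. The total facility cost is at most $3\sum_iP_i\le12\Psi$, whose expectation is at most $18\,\mathrm{OPT}_t$. Every run holds a facility, so the space is $O(1)$ words per facility. □

## 5 A Sharper Approximation for Uniform Facility Costs

We return to arbitrary departures, and now regard the stored points as a summary from which a solution is computed on request. Let $A_t(S)=\sum_{u\in D_t}d(S,u)$. Let $\mathrm{Med}_{k,t}$ be the minimum of $A_t(S)$ over $S\subseteq M$ with $|S|\le k$.

**Theorem 4.** *Assume uniform facility cost $f$ and free access to a fully random hash function. For every $\varepsilon\in(0,1)$, one can maintain a summary whose expected size at each time $t$ is $O(\varepsilon^{-3}\log^3n\cdot\mathrm{OPT}_t/f)$ points, with $O(1)$ words per point. With probability $1-O(n^{-2})$, at all times $t$, exhaustive search over the summary yields*

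*(a) a configuration of total cost at most $(2+\varepsilon)\,\mathrm{OPT}_t$, and*

*(b) for every $k$, a set $S$ of at most $k$ points with $A_t(S)\le(2+\varepsilon)\,\mathrm{Med}_{k,t}+\varepsilon fk$.*

For example, suppose that a known $U>0$ bounds $\mathrm{Med}_{k,t}$ at all times. Taking $f=U/k$ gives $O(\varepsilon^{-3}k\log^3n)$ expected points and additive error $\varepsilon U$.

### 5.1 Preliminaries

We sample at geometric rates, as in [16, 14], and use ball lists in place of grids. We assume $\varepsilon\le1/8$ and prove the theorem with $O(\varepsilon)$ in place of $\varepsilon$.

Take $\gamma=2$ and fully independent levels. Put $\lambda=\varepsilon^2f/(15J\ln n)$ and $s_j=\lambda2^{-j}$. For $0\le j\le J$, list $j$ has base radius $\varepsilon s_j/2$. It processes every demand $u$ with $\theta_u\le2^{-j}$, using the site $w_u=u$. We call the open facilities of these lists the *stored points*.

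Conditioned on the levels, Lemma 1 shows that the active demands of list $j$ within distance $\varepsilon s_j/(2H)$ of a given center account for at most $e^2$ stored points in expectation. The expected number of lists that contain $u$ and have $\varepsilon s_j/(2H)<d_u^*$ is at most $4Hd_u^*/(\varepsilon\lambda)$. Hence the expected number of stored points is at most

$$e^2(J+1)|F^*|+\frac{4H}{\varepsilon\lambda}\mathrm{Asg}^*=O(\varepsilon^{-3}\log^3n\cdot\mathrm{OPT}_t/f).$$

By (1), $Y\le2$ with probability at least $1-n^{-2}$. We assume this from now on. Then every active demand of list $j$ is within distance $\varepsilon s_j$ of the point to which it is attached.

### 5.2 Estimating the Assignment Cost

Let $\psi_0(x)=\max\{x-s_0,0\}$. For $1\le j\le J$, let $\psi_j(x)$ be the length of $[s_j,2s_j]\cap[0,x]$. Then $\sum_j\psi_j(x)=\max\{x-s_J,0\}$. Define

$$\widehat A_t(S)=\sum_{j=0}^J2^j\sum_{z\text{ in list }j}\mathrm{count}(z)\,\psi_j(d(S,z)).$$

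**Lemma 6.** *With probability $1-O(n^{-2})$, for all $t$ and all non-empty sets $S$ of locations occurring in the sequence,*

$$|\widehat A_t(S)-A_t(S)|\le4\varepsilon A_t(S)+2\varepsilon f|S|.$$

*Proof.* Each $\psi_j$ is non-decreasing and vanishes on $[0,s_j]$. If $|x-y|\le\varepsilon s_j$, then $x>s_j$ implies $y\ge(1-\varepsilon)x$, and $y>s_j$ implies $y\le x/(1-\varepsilon)$. Hence

$$\psi_j((1-\varepsilon)x)\le\psi_j(y)\le\psi_j(x/(1-\varepsilon)).$$

It follows that $T_{1-\varepsilon}\le\widehat A_t(S)\le T_{1/(1-\varepsilon)}$, where

$$T_a=\sum_{u\in D_t}\ \sum_{j:\,\theta_u\le2^{-j}}2^j\psi_j(a\,d(S,u)).$$

Since $ns_J\le\lambda$, we have $aA_t(S)-\lambda\le\mathbb E[T_a]\le aA_t(S)$.

The terms with $j=0$ are deterministic. The other terms form a sum of independent variables in $[0,\lambda J]$, one per demand, with mean $\mu\le2A_t(S)$. By the Chernoff bound, this sum deviates from $\mu$ by at least $\xi=\varepsilon\mu+\varepsilon f|S|$ with probability at most

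$$2\exp\Big(-\frac{\xi^2}{\lambda J(2\mu+\xi)}\Big)\le2\exp\Big(-\frac{\varepsilon\xi}{3\lambda J}\Big)\le2n^{-5|S|}.$$

Take a union bound over the two values of $a$, at most $2n$ times, and at most $n^s$ sets of each size $s$. The lemma follows from $|a-1|\le2\varepsilon$ and $\lambda\le\varepsilon f$. □

### 5.3 Concluding the Proof of Theorem 4

Fix $t$ and a set $S^*$ that is optimal either for Facility Location or for $k$-Median with some $k\le n$. Let $c\in S^*$ serve $m\ge1$ demands at average distance $a$. The set $C$ of those within distance $(1+\varepsilon)a$ of $c$ has size at least $\varepsilon m/2$.

Let $j\le J$ be the largest index with $|C|2^{-j}\ge5\ln n$, or $j=0$ if there is none. Then $2^{-j}\le10\ln n/|C|$. With probability at least $1-n^{-5}$, list $j$ contains a demand of $C$. This demand has a stored point within distance $\varepsilon s_j\le20\lambda\ln n/m\le\varepsilon f/m$. That point serves the $m$ demands at cost at most $(2+\varepsilon)ma+\varepsilon f$.

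There are $O(n^3)$ choices of time, optimal set and center. So with probability $1-O(n^{-2})$, each $S^*$ has a corresponding set $S$ of stored points with

$$|S|\le|S^*|\qquad\text{and}\qquad A_t(S)\le(2+\varepsilon)A_t(S^*)+\varepsilon f|S^*|.$$

For (a), return the non-empty set of stored points that minimizes $\widehat A_t(S)+f|S|$. For (b), minimize $\widehat A_t(S)$ subject to $|S|\le k$. If $D_t$ is empty, return the empty set. Lemma 6 gives both guarantees. □

**Remark.** The factor 2 is the familiar barrier for algorithms that store points (see [7]). Present $m$ demands, followed by $m^2$ demands at distance 1 from a random one of the first $m$. Let all other distances be 2, and let $f=m$. The optimum is at most $m^2+3m$. An algorithm that kept $o(m)$ of the first points pays at least $2m^2$ with probability $1-o(1)$.

An additive term is also necessary for $k$-Median. If $n$ demands arrive at mutual distance 1 and all but a random one depart, then the optimal 1-Median cost is 0. Attaining it with constant probability requires $\Omega(n)$ stored points.

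## 6 Conclusions

Facility Location in an arbitrary metric space can be maintained under departures without storing the demands. For memoryless algorithms, the optimal ratio is constant under FIFO departures, and $\Theta(\log n/\log\log n)$ under LIFO or arbitrary departures. Thus departures cancel the asymptotic advantage that facility replacement gives over irrevocable decisions.

Several questions remain. For a constant approximation, the necessary overhead in stored points lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. Our bounds for arbitrary departures depend on the total number of demands, and we do not know whether the number of active demands can take its place. Our algorithms for arbitrary departures also use identifiers, and it would be interesting to handle departures that reveal only a location. Finally, Theorem 2 counts stored points. A corresponding bound in bits, for a metric known in advance, would need a different argument.
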